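# Algebraic rules for regularizing Newton's method: sharp complexity under random gradient errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karas, Santos and Svaiter regularize Newton's method with a parameter given in closed form by the smallest eigenvalue of the Hessian, the norm of the gradient and the Lipschitz constant $L$ of the Hessian. We show that small random errors in the gradient improve the worst-case complexity of their rules on nonconvex functions, and we determine by how much. Let $\Delta$ be the initial optimality gap and $Q=\Delta\sqrt L\,\epsilon^{-3/2}\ge1$. Suppose that each of the $n$ components of the gradient carries an independent error, uniform on $[-\nu,\nu]$, with $0\le\nu\le\epsilon/(30\sqrt n)$. The expected number of iterations needed to reach gradient norm $\epsilon$ is then $O(Q\sqrt\kappa)$, where $\kappa=\min\{\log_2(\epsilon/\nu),Q^{2/3}\}$, plus a logarithmic term in the initial gradient. For large $\kappa$ and $n$ at least a constant times $\log\kappa$, no algebraic rule that guarantees descent does better. The order is therefore $\epsilon^{-2}$ with exact gradients and $\epsilon^{-3/2}$ for any fixed positive ratio $\nu/\epsilon$. No direction of negative curvature is computed. The upper bound extends to a backtracking version for unknown $L$, whose acceptance tests use exact derivatives.

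**Keywords:** smooth unconstrained minimization; Newton's method; regularization; worst-case complexity; hard case; random perturbations.

**AMS Classification:** 90C30, 90C26, 90C60, 49M15.

## Introduction

A regularized Newton method adds a multiple of the identity to the Hessian before solving for the step. When this multiple is given by a formula, an iteration costs one extreme eigenvalue and one positive definite linear system. Formulas of this kind go back to Goldfeld, Quandt and Trotter [9], and were developed by Ueda and Yamashita [20] and by Karas, Santos and Svaiter [13]. On convex functions they match the global rate of cubic regularization, as shown by Mishchenko [14] and by Doikov and Nesterov [7]. On nonconvex functions, the best bound known to us for reaching gradient norm $\epsilon$ is $O(\epsilon^{-2})$ [20], the order of steepest descent.

The optimal order for second-order methods is $\epsilon^{-3/2}$ [3, 4]. Cubic regularization [16] attains it by solving a nonlinear subproblem. The regularized Newton methods of Birgin and Martínez [1], Royer and Wright [18], Gratton, Jerad and Toint [10], Zhou et al. [21] and Simpson and Becker [19] attain it, in some cases up to a logarithm, with the help of steps along directions of negative curvature. Such steps deal with the *hard case* [15], in which the gradient is orthogonal to the leftmost eigenvectors. In that case a large negative eigenvalue forces a large regularization, and the step gains nothing from that eigenvalue.

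Our problem is
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is twice differentiable, $f(x_0)-\inf f\le\Delta<\infty$ at the starting point $x_0$, and
$$\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|\qquad\forall x,y\in\mathbb R^n.\tag{2}$$
The Hessian need not be bounded. Write $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$ and $\lambda_k=\lambda_{\min}(H_k)$. We study the iteration
$$(H_k+\mu_kI)s_k=-(g_k+e_k),\qquad x_{k+1}=x_k+s_k,\tag{3}$$
in which $e_k$ is an error in the gradient. The rules of [13] take $\mu_k$ between $\phi^-(\lambda_k,\tau_k)$ and $\phi^+(\lambda_k,\tau_k)$, where $\tau_k^2$ is $L$ times the norm of the available gradient and
$$\phi^-(\lambda,\tau)=\frac{\sqrt{\lambda^2+4\tau^2}-\lambda}{2},\qquad\phi^+(\lambda,\tau)=\max\{-\lambda,0\}+\tau.\tag{4}$$

When $-\lambda_k\gg\tau_k$, these rules make $H_k+\mu_kI$ almost singular. An error in the right-hand side is then amplified in exactly the directions that the step was missing. This suggests a question: *are the algebraic rules faster, in the worst case, with inexact gradients than with exact ones?*

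The answer is yes. Let the $e_k$ be independent and uniform on $[-\nu,\nu]^n$, with $30\sqrt n\,\nu\le\epsilon$, and put
$$Q=\Delta\sqrt L\,\epsilon^{-3/2},\qquad\ell=\log_2(\epsilon/\nu),\qquad\kappa=\min\{\ell,Q^{2/3}\},\tag{5}$$
with $\ell=\infty$ if $\nu=0$. We use any fixed convex combination of $\phi^-$ and $\phi^+$. Omitting an additive term logarithmic in $\|g_0\|/\epsilon$, the results are as follows.

(i) With arbitrary errors of norm at most $\epsilon/30$, gradient norm $\epsilon$ is reached in $O(1+Q^{4/3})$ iterations (Theorem 3.1).

(ii) With random errors and $\nu>0$, it is reached in $O(Q\sqrt\ell)$ expected iterations (Theorem 3.6). If $\tau_k^2$ is kept above $L\epsilon/2$, the same bound holds for reaching a point that also has $\lambda_k\ge-O(\sqrt{\ell L\epsilon})$.

(iii) If $\kappa$ is large and $n$ is at least a constant times $\log\kappa$, every algebraic rule that guarantees descent needs $\Omega(Q\sqrt\kappa)$ iterations on some function, from an open set of starting points (Theorem 4.3).

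In the range of (iii), the complexity is thus $\Theta(Q\min\{\sqrt\ell,Q^{1/3}\})$. Errors as small as $\nu=\epsilon^{100}$ already reduce it from $\epsilon^{-2}$ to $\epsilon^{-3/2}\sqrt{\log(1/\epsilon)}$. The largest errors allowed give $Q\sqrt{\log n}$. By (iii), the factor that separates these bounds from the $O(Q)$ of cubic regularization cannot be removed.

Randomness is an established remedy for saddle points. Carmon and Duchi [2] perturb the linear term to remove the hard case from a single cubic subproblem. Paternain et al. [17] add noise to a Newton method based on the absolute value of the Hessian, and Dragomir et al. [8] randomize a trust-region method. Cortild and Cartis [5] perturb the objective function once, by a random quadratic. None of these works concerns the complexity of (3)–(4).

We borrow two ideas from the analysis of perturbed gradient methods: coupling two runs to show that the bad perturbations form a thin set [11], and the principle that a run either decreases $f$ or stays localized [12]. We also adapt Mishchenko's way of counting iterations according to whether the gradient is halved [14]. The new difficulty is that both the almost singular matrix and $\mu_k$ depend on the perturbed iterate. We handle it with a Rayleigh quotient estimate in which errors enter only through their squares.

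Sec. 1 collects estimates for a single step. Sec. 2 states the algorithm and its descent properties. The upper bounds are proved in Sec. 3 and the lower bound in Sec. 4. Sec. 5 discusses what remains open.

## 1 Preliminary results

This section concerns one regularized step. Throughout, $\|\cdot\|$ is the Euclidean norm or its induced operator norm, and $\log$ is the natural logarithm. We often use the fact that $\lambda_{\min}$ is $1$-Lipschitz in the operator norm. We fix $\epsilon>0$ and $\omega\in[0,1]$, and set
$$\phi=(1-\omega)\phi^-+\omega\phi^+.$$

**Lemma 1.1** (See [6, Lemmas 4.1.12 and 4.1.14]). *For all $x,s\in\mathbb R^n$,*
$$\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|\le\tfrac L2\|s\|^2,$$
$$f(x+s)\le f(x)+\langle\nabla f(x),s\rangle+\tfrac12\langle s,\nabla^2f(x)s\rangle+\tfrac L6\|s\|^3.$$

**Lemma 1.2.** *Let $\lambda\in\mathbb R$, $\tau>0$ and $\mu=\phi(\lambda,\tau)$. Then*

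1. *$\max\{-\lambda,0\}<\mu\le\max\{-\lambda,0\}+\tau$ and $\mu(\lambda+\mu)\ge\tau^2$;*
2. *$|\mu-\phi(\lambda',\tau')|\le|\lambda-\lambda'|+|\tau-\tau'|$ for all $\lambda'\in\mathbb R$ and $\tau'>0$;*
3. *if $\lambda<0$, then $\lambda+\phi(\lambda,\sqrt2\,\tau)\le2(\lambda+\mu)$.*

*Proof.* The function $t\mapsto t(\lambda+t)$ increases from $0$ on $[\max\{-\lambda,0\},\infty)$. It equals $\tau^2$ at $\phi^-$ and is at least $\tau^2$ at $\phi^+$. This gives item 1.

It suffices to check the other items for $\phi^-$ and $\phi^+$. Both are $1$-Lipschitz in each argument, which is item 2. For $\lambda<0$ we have $\lambda+\phi^+=\tau$ and $\lambda+\phi^-=\tau^2/\phi^-$. Since $\phi^-$ increases with $\tau$, item 3 follows. □

The next result is the counterpart of [13, Proposition 1.2] for an inexact gradient.

**Proposition 1.3.** *Let $\lambda=\lambda_{\min}(\nabla^2f(x))$, $\mu=\phi(\lambda,\tau)$ with $\tau>0$, $\|e\|\le\epsilon/30$, and $(\nabla^2f(x)+\mu I)s=-(\nabla f(x)+e)$. Then*
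$$\|\nabla f(x+s)+\mu s+e\|\le\tfrac L2\|s\|^2.\tag{6}$$
*If $L\|s\|\le\mu$, then also*
$$f(x+s)\le f(x)-\tfrac13\mu\|s\|^2+\tfrac{\epsilon}{30}\|s\|,\tag{7a}$$
$$\|\nabla f(x+s)\|\le\tfrac32\mu\|s\|+\tfrac\epsilon{30},\tag{7b}$$
$$\lambda_{\min}(\nabla^2f(x+s))\ge-2\mu.\tag{7c}$$
*The condition $L\|s\|\le\mu$ holds whenever $\tau^2\ge L\|\nabla f(x)+e\|$.*

*Proof.* Since $\nabla f(x)+\nabla^2f(x)s=-\mu s-e$, Lemma 1.1 gives (6) and
$$f(x+s)-f(x)\le-\langle e,s\rangle-\tfrac12\langle s,(\nabla^2f(x)+\mu I)s\rangle-\tfrac\mu2\|s\|^2+\tfrac L6\|s\|^3.$$
If $L\|s\|\le\mu$, these imply (7b) and (7a), while (7c) follows from $\lambda-L\|s\|\ge-2\mu$. For the last statement, observe that $L\|s\|\le\tau^2/(\lambda+\mu)\le\mu$ by Lemma 1.2. □

We also need a property of inexact inverse iteration: a relative error $\theta$ in the right-hand side can increase the Rayleigh quotient only by a factor $1+O(\theta^2)$.

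**Lemma 1.4.** *Let $B$ be symmetric positive definite, $d\ne0$ and $R=\langle d,Bd\rangle/\|d\|^2$. Suppose that $Bd^+=c(d+w)$, with $c>0$, $\|w\|\le\theta\|d\|$ and $\theta<1$. Then*
$$\|Bd^+\|\le\frac{R}{1-\theta^2}\,\|d^+\|.$$

*Proof.* The angle between $Bd^+$ and $d$ has sine at most $\theta$. Using the Cauchy–Schwarz inequality in the inner product defined by $B$, we get
$$(1-\theta^2)\|Bd^+\|^2\|d\|^2\le\langle Bd^+,d\rangle^2\le\langle d^+,Bd^+\rangle\langle d,Bd\rangle\le R\,\|d^+\|\,\|Bd^+\|\,\|d\|^2.$$
Now divide by $\|Bd^+\|\|d\|^2$. □

## 2 The algorithm

We now state a method that covers both known and unknown $L$, and derive the properties that hold for arbitrary errors.

**Algorithm 1.**

Input: $x_0\in\mathbb R^n$, $\epsilon>0$, $\omega\in[0,1]$, $L_0>0$ and $\delta\in[0,L_0]$

1. **for** $k=0,1,2,\dots$ **do**
2. &emsp;Compute $\lambda_k$ and $g_k+e_k$, where $\|e_k\|\le\epsilon/30$
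3. &emsp;$G_k=\max\{\|g_k+e_k\|,\epsilon/2\}$, $\;M\leftarrow L_k$
4. &emsp;$\mu\leftarrow\phi(\lambda_k,\sqrt{MG_k})$, $\;s\leftarrow-(H_k+\mu I)^{-1}(g_k+e_k)$
5. &emsp;**if** one of (7a)–(7c) fails at $x=x_k$ **then** set $M\leftarrow2M$ and go to Step 4
6. &emsp;$M_k=M$, $\;\mu_k=\mu$, $\;s_k=s$, $\;x_{k+1}=x_k+s_k$
7. &emsp;$L_{k+1}=\max\{M_k/2,\delta\}$
8. **end for**

We comment on three points.

i) If $\delta=L_0\ge L$, then Step 5 never rejects a step and can be omitted, and $M_k=L_0$ for all $k$. The exact gradient is not used, so $e_k$ may be an evaluation error. For smaller $\delta$, Step 5 uses exact information and $e_k$ should be regarded as a deliberate perturbation.

ii) The floor $\epsilon/2$ in Step 3 is inactive while $\|g_k\|>\epsilon$. Up to the first iterate with $\|g_k\|\le\epsilon$, the case $\delta=L_0\ge L$ is therefore the algorithm of [13] run on the gradients $g_k+e_k$ with unit steps. With exact gradients, that algorithm does take unit steps [13, Proposition 3.1].

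iii) No stopping test is included. We bound the first index at which the true derivatives meet the required tolerances.

From now on we write
$$\bar L=\max\{L_0,2L\},\qquad B_k=H_k+\mu_kI,\qquad D_k=\mu_k\|s_k\|^2,$$
$$p(x)=\log_2\max\{1,\,2\|\nabla f(x)\|/\epsilon\},\qquad p_k=p(x_k).$$

**Proposition 2.1.** *Every iteration terminates, and $L_k\le M_k\le\bar L$. The first $k$ iterations solve at most $2k+\log_2(\bar L/L_0)$ linear systems.*

*Proof.* By Proposition 1.3, any trial with $M\ge L$ is accepted. Hence $M_k\le\max\{L_k,2L\}$, and the bound $\bar L$ follows by induction. Iteration $i$ solves $1+\log_2(M_i/L_i)\le2+\log_2(L_{i+1}/L_i)$ systems. Summing over $i<k$ ends the proof. □

**Proposition 2.2.** *Let $\gamma\ge\sqrt{\bar L\epsilon}$ and $u=\epsilon^2/\gamma$.*

1. *If $\|g_{k+1}\|>\epsilon$, then $f(x_{k+1})\le f(x_k)-D_k/6$.*
2. *If $\mu_k\ge\gamma/2$, then $f(x_{k+1})\le f(x_k)-D_k/6+u/300$.*
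3. *If $\|g_k\|>\epsilon$ and $-\lambda_k\le\gamma\sqrt{\|g_k\|/\epsilon}$, then $24D_k/u\ge1+p_{k+1}-p_k$.*

*Proof.* In item 1, (7b) gives $\mu_k\|s_k\|\ge\epsilon/5$. Hence $\epsilon\|s_k\|/30\le D_k/6$, and (7a) applies. Item 2 follows from (7a) and the inequality $\epsilon\|s_k\|/30\le D_k/6+\epsilon^2/(600\mu_k)$.

Item 3 is trivial if $\|g_{k+1}\|\le\|g_k\|/2$, because then $p_{k+1}\le p_k-1$. Otherwise $\|g_{k+1}\|>\epsilon/2$, and (7b) gives $\mu_k\|s_k\|\ge\frac35\|g_{k+1}\|$. Moreover, by Lemma 1.2,
$$\mu_k\le\gamma\sqrt{\|g_k\|/\epsilon}+\sqrt{\tfrac{31}{30}\bar L\|g_k\|}\le3\gamma\sqrt{\|g_{k+1}\|/\epsilon}.$$
Therefore
$$D_k=\frac{(\mu_k\|s_k\|)^2}{\mu_k}\ge\frac{3u}{25}\left(\frac{\|g_{k+1}\|}{\epsilon}\right)^{3/2}\ge\frac u{24}\,2^{3p_{k+1}/2}\ge\frac u{24}(1+p_{k+1}).\qquad\square$$

## 3 Complexity analysis

In this section we bound the number of iterations, first for arbitrary errors and then for random ones. Let $N_1$ be the first $k$ with $\|g_k\|\le\epsilon$.

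**Theorem 3.1.** *For any errors with $\|e_k\|\le\epsilon/30$,*
$$N_1\le\frac{144\,\Delta}{\epsilon^2}\max\left\{\sqrt{\bar L\epsilon},\ \left(\tfrac32L^2\Delta\right)^{1/3}\right\}+p_0+1.$$

*Proof.* Let $\gamma$ be the maximum above and $u=\epsilon^2/\gamma$. Suppose that $\|g_k\|>\epsilon$ for $k=0,\dots,K$. By item 1 of Proposition 2.2, $f(x_k)\le f(x_0)$ for these $k$, and $\sum_{k<K}D_k\le6\Delta$.

If $\lambda_k<0$, move from $x_k$ a distance $2|\lambda_k|/L$ along an eigenvector for $\lambda_k$ whose inner product with $g_k$ is nonpositive. By Lemma 1.1, this lowers $f$ by at least $\frac23|\lambda_k|^3/L^2$. Hence $-\lambda_k\le\gamma$ for $k\le K$. Summing item 3 of Proposition 2.2 over $k<K$ gives $K\le144\Delta/u+p_0$. □

To improve this bound, we show that a run with random errors cannot stay long near a point of strong negative curvature. The next four results are stated in normalized units. We fix $\eta=1/400$ and an integer $T\ge1$, and assume that
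$$\max\{L_0,2L\}\le1,\qquad\lambda_0=-1,\qquad\max\{\|g_0\|,\epsilon\}\le\eta^2.\tag{8}$$
A run is called *confined* if $\sum_{i<2T}\|s_i\|\le\eta^2$.

**Lemma 3.2.** *Assume (8). If $\sum_{i<k}\|s_i\|\le\eta^2$, then*
$$|\lambda_k+1|\le\eta^2,\qquad0<\lambda_k+\mu_k\le2\eta,\qquad|\mu_k-1|\le3\eta.$$
*If also $\|s_k\|\le\eta^2$, then no trial is rejected at iteration $k$.*

*Proof.* The first bound follows from (2). As $M_k\le1$, Lemma 1.2 yields the other two as soon as $G_k\le4\eta^2$. This holds for $k=0$ by (8). For $k\ge1$ it follows by induction, since (7b) gives $\|g_k+e_k\|\le\frac32\mu_{k-1}\eta^2+\epsilon/15$.

Suppose that a trial is rejected at iteration $k$, and let $(\hat\mu,\hat s)$ be the last such trial. It was computed with $M_k/2$. By Proposition 1.3, $\|\hat s\|\ge L\|\hat s\|>\hat\mu>1-\eta^2$. By item 3 of Lemma 1.2, $0<h+\mu_k\le2(h+\hat\mu)$ for every eigenvalue $h$ of $H_k$. Hence $\|s_k\|\ge\|\hat s\|/2>\eta^2$. □

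Along a confined run, a vector with a small Rayleigh quotient keeps growing under inexact inverse iteration. No gap in the spectrum is needed.

**Lemma 3.3.** *Assume (8) and consider a confined run. Let $0\le j\le k<2T$, and let $d_j,\dots,d_{k+1}$ be vectors such that $d_j\ne0$, $\langle d_j,B_jd_j\rangle\le\|d_j\|^2/16$ and*
$$B_id_{i+1}=c_i(d_i+w_i),\qquad c_i\ge\tfrac34,\qquad\|w_i\|\le\theta_i\|d_i\|\qquad(j\le i\le k).$$
*If $\sum_{i=j}^k\theta_i^2\le1/4$, then for $j\le i\le k$,*
$$\|d_{i+1}\|\ge2\|d_i\|\qquad\text{and}\qquad\|B_id_{i+1}\|\le\tfrac16\|d_{i+1}\|.$$

*Proof.* Let $R_i=\langle d_i,B_id_i\rangle/\|d_i\|^2$, and suppose that $R_j,\dots,R_i\le1/8$. Since $\theta_i\le1/2$, Lemma 1.4 gives
$$\frac{\|B_id_{i+1}\|}{\|d_{i+1}\|}\le R_i+\frac{\theta_i^2}6\le\frac16.\tag{9}$$
Also $\|B_id_{i+1}\|\ge\frac38\|d_i\|$, so both conclusions hold for $i$.

If $i<k$, then (9) and $\|H_{i+1}-H_i\|\le\|s_i\|$ imply
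$$R_{i+1}-\mu_{i+1}\le R_i-\mu_i+\theta_i^2/6+\|s_i\|.$$
Adding these inequalities from $j$ to $i$ and using Lemma 3.2, we obtain
$$R_{i+1}\le\tfrac1{16}+\tfrac1{24}+\eta^2+6\eta\le\tfrac18,$$
which completes the induction. □

We apply this lemma twice. The first application, to the steps themselves, will control the sensitivity of the step to $\mu_k$.

**Lemma 3.4.** *Assume (8) and $2^T\epsilon\ge1$. In a confined run, $\|s_j\|\le32G_j$ for all $j<T$.*

*Proof.* Suppose that $\|s_j\|>32G_j\ge16\epsilon$ for some $j<T$. Then $\langle s_j,B_js_j\rangle\le G_j\|s_j\|\le\|s_j\|^2/32$. Since $\|B_{j+1}-B_j\|\le\eta^2+6\eta\le1/32$, it follows that $\langle s_j,B_{j+1}s_j\rangle\le\|s_j\|^2/16$.

By (6), for $j<i<2T$,
$$B_is_i=-g_i-e_i=\mu_{i-1}(s_{i-1}+w_i),\qquad\|w_i\|\le\|s_{i-1}\|^2+\epsilon.$$
We use Lemma 3.3 from the index $j+1$, with $d_i=s_{i-1}$ and $\theta_i=\|s_{i-1}\|+\epsilon/\|s_{i-1}\|$. Let $j<k\le j+T$, and suppose that each of $\|s_{j+1}\|,\dots,\|s_{k-1}\|$ is at least twice the preceding norm. Then $\sum_{i=j+1}^k\theta_i\le\eta^2+1/8\le1/2$, and the lemma gives $\|s_k\|\ge2\|s_{k-1}\|$. By induction, $\|s_{j+T}\|\ge2^{T+4}\epsilon>1$. This contradicts confinement. □

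The second application is to the difference of two runs.

**Proposition 3.5.** *Assume (8). Let the $e_k$ be independent and uniform on $[-\nu,\nu]^n$, with $30\sqrt n\,\nu\le\epsilon$ and $2^T\nu\ge\sqrt n$. Then the run is confined with probability at most $1/2$.*

*Proof.* Let $v$ be a unit eigenvector of $H_0$ for $\lambda_0$. Consider two confined runs, the second marked with primes, such that $e_0'-e_0=tv$ with $t\ne0$, and $e_k'=e_k$ for $k\ge1$. We will prove that $|t|\le2^{-T}$.

By Lemma 3.2, neither run rejects a trial before iteration $2T$. Hence $M_k=M_k'\le1$ for $k<2T$. By item 2 of Lemma 1.2,
$$|\mu_k-\mu_k'|\le\|x_k-x_k'\|+\|g_k+e_k-g_k'-e_k'\|/\sqrt{G_k'}.$$
Lemma 3.4 gives $\|s_k'\|/\sqrt{G_k'}\le\sqrt{32\|s_k'\|}$ for $k<T$. For these $k$, therefore,
$$\|(B_k-B_k')s_k'\|\le2\|s_k'\|\,\|x_k-x_k'\|+\sqrt{32\|s_k'\|}\;\|g_k+e_k-g_k'-e_k'\|.\tag{10}$$
Subtracting the two linear systems gives
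$$B_k(s_k-s_k')=-(g_k+e_k-g_k'-e_k')-(B_k-B_k')s_k'.\tag{11}$$

Define $d_0=tv$ and $d_k=x_k-x_k'$ for $k\ge1$. We verify the hypotheses of Lemma 3.3, with $j=0$, by induction on $k<T$.

For $k=0$, (10) and (11) give $B_0d_1=d_0+w_0$ with $\|w_0\|\le6\eta\|d_0\|$. The Rayleigh quotient of $B_0$ at $d_0$ is $\lambda_0+\mu_0\le2\eta$. So the lemma applies with $\theta_0=6\eta$.

Let $1\le k<T$, and suppose that the conclusions of the lemma hold for $i<k$. Confinement gives $\|d_k\|\le2\eta^2$. Writing
$$H_kd_k=B_{k-1}d_k-\mu_{k-1}d_k+(H_k-H_{k-1})d_k$$
and using $\|B_{k-1}d_k\|\le\|d_k\|/6$, we obtain
$$\|g_k-g_k'\|\le\|H_kd_k\|+\tfrac12\|d_k\|^2\le\tfrac32\|d_k\|.$$
By (11),
$$B_kd_{k+1}=\mu_kd_k+(H_kd_k-g_k+g_k')-(B_k-B_k')s_k'.$$
The second term has norm at most $\frac12\|d_k\|^2$. By (10), the third has norm at most $8.5\sqrt{\|s_k'\|}\,\|d_k\|$. We may thus take $c_k=\mu_k$ and $\theta_k=\|d_k\|+9\sqrt{\|s_k'\|}$. Since $\|d_1\|,\dots,\|d_k\|$ at least double at each index,
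$$\sum_{i=0}^k\theta_i^2\le36\eta^2+2\sum_{i=1}^k\|d_i\|^2+162\sum_{i=1}^k\|s_i'\|\le198\eta^2+11\eta^4\le\tfrac14.$$
This completes the induction. Hence $2^T|t|\le\|d_T\|\le2\eta^2<1$, as claimed.

Now condition on $e_1,e_2,\dots$. The set of $e_0$ for which the run is confined meets every line parallel to $v$ in a set of diameter at most $2^{-T}$. The projection of the cube $[-\nu,\nu]^n$ onto $v^\perp$ has volume $(2\nu)^{n-1}\|v\|_1\le(2\nu)^{n-1}\sqrt n$. By Fubini's theorem, the conditional probability of confinement is at most $2^{-T}\sqrt n/(2\nu)\le1/2$. □

We can now prove the main upper bound.

**Theorem 3.6.** *Let the $e_k$ be independent and uniform on $[-\nu,\nu]^n$, with $0<\nu\le\epsilon/(30\sqrt n)$. Put $\ell=\log_2(\epsilon/\nu)$ and $\gamma=4000\sqrt{\ell\bar L\epsilon}$. Let $N_2$ be the first $k$ such that*
$$\|g_k\|\le\epsilon\qquad\text{and}\qquad\lambda_k\ge-\gamma.$$
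*Then, for every $\omega\in[0,1]$ and $\delta\in[0,L_0]$,*
$$\mathbb E\,N_1\le\mathbb E\,N_2\le\frac{288\,\Delta\gamma}{\epsilon^2}+2p_0=O\!\left(\frac{\Delta\sqrt{\bar L}}{\epsilon^{3/2}}\sqrt{\log\frac\epsilon\nu}\right)+2p_0.$$

*Proof.* Let $u=\epsilon^2/\gamma$. Call $x$ *terminal* if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\gamma$. Set $V(x)=0$ at terminal points, and elsewhere
$$V(x)=\frac{144}{u}\,(f(x)-\inf f)+p(x).$$
We split the run into blocks. To a block starting at a nonterminal $x_k$ we assign a length $J\ge1$, which is a bounded stopping time, such that
$$\mathbb E\left[V(x_{k+J})+J/2\ \middle|\ e_0,\dots,e_{k-1}\right]\le V(x_k).\tag{12}$$

*Case 1: $\|g_k\|>\epsilon$ and $-\lambda_k\le\gamma\sqrt{\|g_k\|/\epsilon}$.* Take $J=1$. If $x_{k+1}$ is terminal, then (12) holds because $V(x_k)\ge p_k\ge1$. Otherwise, either $\|g_{k+1}\|>\epsilon$ or $\lambda_{k+1}<-\gamma$, and in the latter case $\mu_k>\gamma/2$ by (7c). Proposition 2.2 then gives
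$$V(x_{k+1})-V(x_k)\le-24D_k/u+\tfrac12+p_{k+1}-p_k\le-\tfrac12.$$

*Case 2: Case 1 does not hold.* As $x_k$ is not terminal, $\Gamma=-\lambda_k$ satisfies $\Gamma>\gamma\sqrt{\max\{1,\|g_k\|/\epsilon\}}$. Define
$$b=\Gamma^2/\gamma^2>1,\qquad\rho=\frac{\Gamma^2}{\bar L\epsilon}=4000^2\,\ell\,b,\qquad T=\lceil2\ell+\log_2\rho\rceil.$$
Since $\ell\ge1$,
$$T\le2\ell+25+\log_2\ell+\log_2b\le29\,\ell\,b^{3/4}.\tag{13}$$

Rescale the objective to $x\mapsto\bar L^2\Gamma^{-3}f(\Gamma x/\bar L)$. This divides steps by $\Gamma/\bar L$, Hessians and $\mu_i$ by $\Gamma$, and Lipschitz constants and their estimates by $\bar L$. It divides gradients, $\epsilon$ and $\nu$ by $\Gamma^2/\bar L$. Algorithm 1 is invariant under this change, because $\phi$ is positively homogeneous. The rescaled run, restarted at iteration $k$, satisfies (8). Its noise level is $2^{-\ell}/\rho$, and $2^T2^{-\ell}/\rho\ge2^\ell\ge\sqrt n$. So Proposition 3.5 applies.

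Let $J$ be the first $j\le2T$ with $\sum_{i=k}^{k+j-1}\|s_i\|>\eta^2\Gamma/\bar L$, and let $J=2T$ if there is no such $j$. Put $S=\sum_{i=k}^{k+J-1}D_i/u$. By Lemma 3.2,
$$0.99\,\Gamma\le\mu_i\le1.01\,\Gamma\qquad(k\le i<k+J).\tag{14}$$
With conditional probability at least $1/2$, such a $j$ exists. In that event, the Cauchy–Schwarz inequality and (13) give
$$S\ge\frac{0.99\,\Gamma}{2Tu}\left(\frac{\eta^2\Gamma}{\bar L}\right)^2=\frac{4950\,\ell^2b^{3/2}}{T}\ge5T.$$
Hence the conditional expectation of $S$ is at least $2T$.

It remains to bound the gradient at the end of the block. For $i=k+J-1$ we have $(\mu_i\|s_i\|/\epsilon)^2=(\mu_i/\gamma)(D_i/u)\le\rho S$. By (7b), $2\|g_{k+J}\|/\epsilon\le4\rho\max\{1,S\}$, and so $p_{k+J}\le T+S$.

By (14), item 2 of Proposition 2.2 applies to every step of the block. Since $J\le2T$,
$$V(x_{k+J})+J/2\le V(x_k)-24S+J+T+S\le V(x_k)-23S+3T.$$
Taking conditional expectations proves (12).

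Finally, let $k_0=0,k_1,k_2,\dots$ be the starting indices of the blocks, with the sequence held constant once $x_{k_m}$ is terminal. By (12) and $V\ge0$, we have $\mathbb E\,k_m\le2V(x_0)$ for all $m$. By monotone convergence, $k_\infty=\lim_mk_m$ has expectation at most $2V(x_0)$. In particular, $k_\infty$ is almost surely finite, so $x_{k_\infty}$ is terminal and $N_2\le k_\infty$. □

By Proposition 2.1, the expected number of linear systems solved is at most twice this bound, plus $\log_2(\bar L/L_0)$.

## 4 Worst-case examples

We now show that the bounds of Sec. 3 cannot be improved by choosing another formula for $\mu_k$. The lower bound applies to every iteration of the form (3) such that
$$\lambda_k+\mu_k>0\quad\text{and}\quad6\mu_k(\lambda_k+\mu_k)\ge L\|g_k+e_k\|\qquad\text{whenever }\lambda_k<0.\tag{15}$$
By Lemma 1.2, this includes Algorithm 1 with $\delta\ge L/6$. The next proposition shows that it also includes every algebraic rule that guarantees descent, when the rule is evaluated at $(\lambda_k,\|g_k+e_k\|)$.

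**Proposition 4.1.** *Let $\mu=\Phi(\lambda,G)>-\lambda$ depend only on the smallest eigenvalue $\lambda$ of the Hessian and the norm $G$ of the gradient. Suppose that the full step with this $\mu$ and the exact gradient never increases a function that is bounded below and satisfies (2). Then $6\mu(\lambda+\mu)\ge LG$ whenever $\lambda<0$ and $G>0$.*

*Proof.* Take the function $-Gz+\frac\lambda2z^2+\frac L6|z|^3$ of the first coordinate $z$. The step from the origin is $t=G/(\lambda+\mu)$, and it changes the function by $t^2(Lt/6-\mu-\lambda/2)$. Hence $Lt\le6\mu+3\lambda\le6\mu$. □

In our example, the iterates descend a gentle slope while $m$ transversal directions take turns at having curvature close to $-1$. Each of them amplifies the errors during part of a cycle and damps them during the rest.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Given $a\in(0,1)$ and $Z>0$, let $m=\lceil28\log(4/a)\rceil$ and $h(\xi)=7+8\cos\xi$. For $(z,y)\in\mathbb R\times\mathbb R^m$, define
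$$F(z,y)=-a\int_0^z\chi(t-Z)\,dt+\frac12\,\chi(\|y\|^2)\sum_{i=1}^mh\!\left(z+\frac{2\pi i}m\right)y_i^2.$$
Since $h\ge-1$, we have $F\ge-aZ-6$. The sum equals $\langle y,P(z)y\rangle$ for a diagonal matrix $P(z)$ whose derivatives of all orders have norm at most $15$, and it matters only for $\|y\|\le2$. Hence $\nabla^2F$ is $\Lambda$-Lipschitz for an absolute constant $\Lambda$, which we take to be at least $12$.

**Lemma 4.2.** *There are absolute constants $a_0>0$ and $C_1\ge1$ with the following property. Let $a\le a_0$ and $\beta=e^{-C_1/a}$. Let $(x_k)$ satisfy (3) and (15) for the function $F$, with $L=\Lambda$, $\|x_0\|_\infty\le\beta$ and $\|e_k\|_\infty\le\beta$. Then $a/2<\|g_k\|\le3a/2$ for all $k\le Z/(3a)$.*

*Proof.* All implied constants are absolute and independent of $C_1\ge1$, and $a_0$ is taken small enough. Write $x_k=(z_k,y_k)$ and $\zeta_k=z_{k+1}-z_k$. We prove by induction that
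$$\|y_k\|\le a^3\qquad\text{and}\qquad z_k\le1+3ak\tag{16}$$
for $k\le Z/(3a)$. This is clear for $k=0$. Assume that it holds up to some $k\le Z/(3a)$.

*One step.* Put $h_i=h(z_k+2\pi i/m)$ and $h_i'=h'(z_k+2\pi i/m)$. By (16),
$$g_k=(-a,0)+O(a^3),\qquad e_k=O(a^3),\qquad H_k=\operatorname{diag}(0,h_1,\dots,h_m)+O(a^3).$$
The first estimate gives the required bounds on $\|g_k\|$.

The $h_i$ are diagonal entries of $H_k$, and one of the angles lies within $\pi/m$ of $\pi$ modulo $2\pi$. Hence
$$-2\le\lambda_k\le\min_ih_i\le-\mu_*,\qquad\text{where }\mu_*=1-4\pi^2/m^2\ge0.9.$$
By (15), $\mu_k>\mu_*$ and $\mu_k(\lambda_k+\mu_k)\ge2\|g_k+e_k\|\ge a$.

It follows that $\|s_k\|\le2$. Indeed, $\|s_k\|\le\mu_k/2$ settles the case $\mu_k\le4$, and $\lambda_k+\mu_k\ge2$ otherwise. The first row of (3) now gives
$$\mu_k\zeta_k=a+O(a^3),\qquad\text{so that}\qquad0<\zeta_k\le3a.\tag{17}$$
The row of $y_i$ reads, exactly,
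$$(\mu_k+h_i)\,y_{k+1,i}=(\mu_k-h_i'\zeta_k)\,y_{k,i}-e_{k,i}.$$
Fix $i$, and let $\xi_k=z_k+2\pi i/m$. Since $|h'|\le8$ and $1/\mu_k\le2\zeta_k/a$,
$$|y_{k+1,i}|\le A_k\left(|y_{k,i}|+\frac{2\beta\zeta_k}a\right),\qquad A_k=\frac{(1+9\zeta_k)\mu_k}{\mu_k+h(\xi_k)}.\tag{18}$$

*A bound independent of $\mu_k$.* For fixed $t$, the function $\psi(\mu,t)=-\mu\log(1+t/\mu)$ is nonincreasing in $\mu>\max\{0,-t\}$. Let
$$q(\xi)=1+h(\xi)=8(1+\cos\xi),\qquad\mathcal E=\{\xi: q(\xi)<8\pi^2/m^2\}.$$
If $\xi_k\notin\mathcal E$, then $\mu_*+h(\xi_k)\ge q(\xi_k)/2$, and so
$$\psi(\mu_k,h(\xi_k))\le\psi(\mu_*,h(\xi_k))\le\mu_*\log(2/q(\xi_k)).$$
In any case, $\psi(\mu_k,h(\xi_k))\le2\log(4/a)$. For $\mu_k\ge2$ this follows from $\psi(2,-1)=2\log2$. For $\mu_k\le2$ it follows from $\mu_k/(\mu_k+h(\xi_k))\le\mu_k^2/a$. Thus $\psi(\mu_k,h(\xi_k))\le W(\xi_k)$, where
$$W=2\log(4/a)\ \text{ on }\mathcal E,\qquad W=\mu_*\log(2/q)\ \text{ off }\mathcal E.$$

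Since $q(\pi+t)\ge16t^2/\pi^2$ for $|t|\le\pi$, the set $\mathcal E\cap[0,2\pi]$ is an interval of length at most $14/m$. On it, $\log(2/q)>0$. Using $\int_0^{2\pi}\log(1+\cos\xi)\,d\xi=-2\pi\log2$ and the choice of $m$, we find
$$\int_0^{2\pi}W\le-2\pi\mu_*\log2+1\le-2.$$
Moreover, $\int_0^{2\pi}|W|=O(1)$. Both $\sup|W|$ and the variation of $W$ over a period are $O(\log(1/a))$.

*Accumulated errors.* By (17),
$$\log A_k\le\frac{W(\xi_k)}{\mu_k}+9\zeta_k\le\frac{\zeta_k}a\big(W(\xi_k)+O(a)\big),$$
and the same holds at every earlier index. Let $j\le k$ and $t=z_{k+1}-z_j$. The Riemann sum $\sum_{l=j}^kW(\xi_l)\zeta_l$ has mesh at most $3a$. It therefore differs from the integral of $W$ over $[\xi_j,\xi_j+t]$ by at most $O(a\log(1/a))(1+t)$. That integral is at most $-t/\pi+O(1)$. Hence, for an absolute constant $C_2\ge0$,
$$\prod_{l=j}^kA_l\le\exp\left(\frac{C_2}a-\frac{z_{k+1}-z_j}{4a}\right).$$
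Unrolling (18) and comparing the sum with an integral, we get
$$|y_{k+1,i}|\le\beta e^{C_2/a}\left(1+\frac2a\sum_{j=0}^k\zeta_j\,e^{-(z_{k+1}-z_j)/(4a)}\right)\le9\beta e^{C_2/a}.$$
With $C_1=C_2+1$, this gives $\|y_{k+1}\|\le9\sqrt m\,e^{-1/a}\le a^3$. Together with (17), it proves (16) for $k+1$. □

**Theorem 4.3.** *There are absolute constants $c,C>0$ with the following property. Let $L,\Delta,\epsilon>0$ and $\nu\ge0$, and define $Q$ and $\kappa$ by (5). Suppose that $\kappa\ge C$ and $n\ge C\log\kappa$. Then there are a function $f:\mathbb R^n\to\mathbb R$ satisfying (2) and a nonempty open set $U$ such that*

1. *$f-\inf f\le\Delta$ and $\|\nabla f\|\le3\epsilon$ on $U$;*
2. *every sequence satisfying (3) and (15), with $x_0\in U$ and $\|e_k\|_\infty\le\nu$ for all $k$, has $\|g_k\|>\epsilon$ for all $k\le c\,Q\sqrt\kappa$.*

*Proof.* Let $a=C_3/\kappa$, where $C_3$ is a large absolute constant. For $C$ large enough, $a\le a_0$ and $m+1\le n$. Suppose first that $n=m+1$, and define
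$$r=\left(\frac{2\Lambda\epsilon}{aL}\right)^{1/2},\qquad\alpha=\frac{2\epsilon r}a,\qquad Z=\frac{\Delta}{8\alpha a},\qquad f(x)=\alpha F(x/r).$$
Then $\Lambda\alpha/r^3=L$, so $f$ satisfies (2). The relations (3) and (15) are preserved by this scaling, and gradients are multiplied by $2\epsilon/a$.

In the variables of $F$, the errors have components at most $\nu a/(2\epsilon)\le2^{-\ell}\le2^{-\kappa}$. Also,
$$aZ=\frac{Qa^{3/2}}{2^{9/2}\sqrt\Lambda}\ge\frac{C_3^{3/2}}{2^{9/2}\sqrt\Lambda}.$$
Choose $C_3$ so that $2^{-\kappa}\le e^{-C_1/a}$ and $aZ\ge1$, and let $U=\{x:\|x\|_\infty<re^{-C_1/a}\}$. On $U$ we have $f-\inf f\le\alpha(aZ+7)\le\Delta$. Lemma 4.2 gives $\|\nabla f\|\le3\epsilon$ on $U$. It also gives $\|g_k\|>\epsilon$ for
$$k\le\frac Z{3a}=\frac{Q\,a^{-1/2}}{3\cdot2^{9/2}\sqrt\Lambda}=c\,Q\sqrt\kappa.$$

If $n>m+1$, let $f$ be constant in the additional variables. The system (3) then decouples. Dropping those variables leaves a negative $\lambda_k$ unchanged and does not increase $\|g_k+e_k\|$. The projected sequence therefore still satisfies (15), and the previous case applies. □

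Theorems 3.1, 3.6 and 4.3 together answer the question of the Introduction.

**Corollary 4.4.** *Run Algorithm 1 with $\delta=L_0=L$, any $\omega\in[0,1]$, and independent errors uniform on $[-\nu,\nu]^n$, where $0\le\nu\le\epsilon/(30\sqrt n)$. Suppose that $\kappa\ge C$ and $n\ge C\log\kappa$. Then the supremum of $\mathbb E\,N_1$, over all $f$ satisfying (2) and all $x_0$ with $f(x_0)-\inf f\le\Delta$ and $\|g_0\|\le3\epsilon$, is*
$$\Theta\!\left(\min\left\{\frac{\Delta\sqrt L}{\epsilon^{3/2}}\sqrt{\log\frac\epsilon\nu},\ \ \frac{\Delta^{4/3}L^{2/3}}{\epsilon^2}\right\}\right),$$
*with absolute constants. For $\nu=0$ the minimum is the second term.*

## 5 Final remarks

The $\epsilon^{-2}$ behavior of the algebraic rules on nonconvex functions depends on extremely accurate gradients. Under the hypotheses of Corollary 4.4, it persists only when $\log(\epsilon/\nu)$ is at least of order $Q^{2/3}$. For larger errors in the admissible range, the rules come within a factor of order $\sqrt{\log(\epsilon/\nu)}$ of cubic regularization, and no algebraic rule that guarantees descent can avoid that factor. With exact gradients, the slow runs of Theorem 4.3 start from an open set, so their existence does not depend on an exceptional starting point of measure zero.

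The distribution of the errors was used only to bound their norm and in the last paragraph of the proof of Proposition 3.5. Their independence across iterations is an assumption, and we make no claim about deterministic rounding errors. The constants have not been optimized, and we report no numerical experiments.

Two questions remain open. The lower bound needs dimension of order $\log\kappa$, and we do not know the exact dependence on $\nu$ in a fixed dimension. It also matches the upper bound only when $\delta$ is comparable to $L$. For $\delta=0$, the estimate $L_k$ is halved throughout a confined run, which strengthens the amplification of the errors. Whether this improves on Theorem 3.6 is not settled here.

## References

[1] E. G. Birgin and J. M. Martínez. The use of quadratic regularization with a cubic descent condition for unconstrained optimization. *SIAM J. Optim.*, 27(2):1049–1074, 2017.

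[2] Y. Carmon and J. C. Duchi. Gradient descent finds the cubic-regularized nonconvex Newton step. *SIAM J. Optim.*, 29(3):2146–2178, 2019.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120, 2020.

[4] C. Cartis, N. I. M. Gould, and Ph. L. Toint. Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization. arXiv:1709.07180, 2017.

[5] D. Cortild and C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.

[6] J. E. Dennis, Jr. and R. B. Schnabel. *Numerical methods for unconstrained optimization and nonlinear equations*. SIAM, Philadelphia, PA, 1996.

[7] N. Doikov and Y. Nesterov. Gradient regularization of Newton method with Bregman distances. *Math. Program.*, 204:1–25, 2024.

[8] R.-A. Dragomir, X. Jiang, B. Sun, and N. Boumal. A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494, 2026.

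[9] S. M. Goldfeld, R. E. Quandt, and H. F. Trotter. Maximization by quadratic hill-climbing. *Econometrica*, 34:541–551, 1966.

[10] S. Gratton, S. Jerad, and Ph. L. Toint. Yet another fast variant of Newton's method for nonconvex optimization. arXiv:2302.10065, 2023.

[11] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. In *Proceedings of the 34th International Conference on Machine Learning*, 2017.

[12] C. Jin, P. Netrapalli, and M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. In *Proceedings of the 31st Conference on Learning Theory*, 2018.

[13] E. W. Karas, S. A. Santos, and B. F. Svaiter. Algebraic rules for quadratic regularization of Newton's method. *Comput. Optim. Appl.*, 60(2):343–376, 2015. Statement numbers refer to the preprint of August 6, 2013.

[14] K. Mishchenko. Regularized Newton method with global $O(1/k^2)$ convergence. *SIAM J. Optim.*, 33(3):1440–1462, 2023.

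[15] J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM J. Sci. Statist. Comput.*, 4(3):553–572, 1983.

[16] Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 108(1):177–205, 2006.

[17] S. Paternain, A. Mokhtari, and A. Ribeiro. A Newton-based method for nonconvex optimization with fast evasion of saddle points. *SIAM J. Optim.*, 29(1):343–368, 2019.

[18] C. W. Royer and S. J. Wright. Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization. *SIAM J. Optim.*, 28(2):1448–1477, 2018.

[19] C. Simpson and S. Becker. Regularized saddle-free Newton: a globally convergent and efficient non-convex Newton method. arXiv:2612.15946, 2026.

[20] K. Ueda and N. Yamashita. Convergence properties of the regularized Newton method for the unconstrained nonconvex optimization. *Appl. Math. Optim.*, 62(1):27–46, 2010.

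[21] Y. Zhou, J. Xu, B. Li, C. Bao, C. Ding, and J. Zhu. A regularized Newton method for nonconvex optimization with global and local complexity guarantees. arXiv:2502.04799, 2025.
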